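\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}

\renewcommand\vec[1]{\boldsymbol{#1}}
\newcommand\mat[1]{\boldsymbol{#1}}
\newcommand\RR{\mathbb{R}}
\newcommand\KK{\mathbb{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{All Solutions to Multi-Foreground Signature Extraction from Hyperspectral Patches under Intimate Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hyperspectral patches in which $R$ unknown foreground materials multiply an unknown background that changes from patch to patch. We determine all solutions of this problem for every $R$ and every pattern of mixing coefficients. The signatures are generic and are observed in at least $R^2+R+2$ bands, a number that is optimal to within one. There are finitely many solutions exactly when the patches satisfy a partition inequality. In that case there are at most $R!$, a bound that is attained, and all arise from the true solution by two explicit moves: an elementwise inversion and a transposition. A necessary and sufficient condition for identifiability follows. The same theorem classifies the ambiguities of projective reconstruction for arbitrary cameras in any dimension, extending the theorem of Hartley and Schaffalitzky for generic cameras.
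\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} thin deposit on a surface acts multiplicatively on the spectrum reflected by that surface \cite{kendler}. Hollis, Raich, Kim, Fishbain and Kendler \cite{hollis} showed that the signature of one such foreground material can be extracted without supervision if the background is constant on small patches. A scene usually contains several materials; the dataset used in \cite{hollis} has five. With $R$ foreground signatures $\vec f_1,\dots,\vec f_R\in\RR^M$, pixel $p$ of patch $k$ is
\begin{equation}\label{eq:pixel}
 \vec y_p=\vec v^{(k)}\odot\big(c_{0,p}\vec 1+c_{1,p}\vec f_1+\dots+c_{R,p}\vec f_R\big),
\end{equation}
where $\vec v^{(k)}$ combines background and illumination. Everything on the right is unknown.

If the backgrounds can be determined relative to one another, dividing them out leaves one linear unmixing problem for the whole image. The basic question is therefore when they can be determined, and what the other solutions are when they cannot. For $R\ge2$ a patch may reveal only a subspace of the signature space. These subspaces cannot be assumed generic, because a material that is absent from a patch has coefficient exactly zero. We answer the question for all arrangements of subspaces. Three lines of work are related.

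\textbf{Single-foreground model}
For $R=1$, every informative patch sees the whole signature space. Property~1 of \cite{hollis} shows that all solutions then agree up to a linear fractional transformation. Two pure pixels, possibly in different patches, reduce this freedom to scaling and elementwise inversion. The argument treats each patch separately and does not apply to patches that see different subspaces.

\textbf{Projective reconstruction}
Model \eqref{eq:pixel} has the algebraic form of projective factorization in computer vision \cite{sturm}. A band is a point of $\mathbb P^R$, a patch is a camera, and the backgrounds are the projective depths. Hartley and Schaffalitzky \cite{hs} proved that sufficiently many \emph{generic} cameras are determined by their point correspondences, except that $R+1$ projections onto lines have two reconstructions. Ito, Miura and Ueda \cite{imu} gave a geometric proof and described the Cremona transformation between the two. For arbitrary cameras the dimension of the set of correspondences is known \cite{li,rydell}; it is given by a partition formula of the kind proved by Lov\'asz \cite{lovasz}. Critical configurations have been classified for projections from $\mathbb P^3$ to $\mathbb P^2$ \cite{bratelund}. We know of no classification of the reconstructions for arbitrary cameras in general dimension.

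\textbf{Graphs and principal minors}
Two special cases have a long history. Patches that each mix two components form a graph, and Whitney \cite{whitney} described all graphs with the same cycles. For $R+1$ patches of rank two, the problem is to describe all matrices with the same principal minors. Following \cite{hl,loewy,ahmadieh}, this was settled by Chatterjee, Ghosh, Gurjar and Raj \cite{cggr}, whose theorem we use. Our main result says that these two cases account for every finite ambiguity. One ingredient is that a 3-connected hyperplane arrangement with a nontrivial quadratic logarithmic derivation must be graphic. That graphic arrangements have such a derivation is well known (see \cite{burity}), and Toh\u{a}neanu \cite{tohaneanu} classified the arrangements of rank three that have one.

The contributions are as follows.
\begin{enumerate}
\item We describe all solutions for arbitrary coefficients. Their number is either infinite or at most $R!$, and in the finite case two explicit moves generate them (Proposition~\ref{prop:basic} and Theorem~\ref{thm:main}).
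\item We show that $R^2+R+2$ bands suffice for this description, whatever the number of patches, and that $R^2+R$ bands do not (Theorem~\ref{thm:bands}).
\item We give a necessary and sufficient condition for identifiability. It is the same with and without nonnegativity constraints (Theorem~\ref{thm:unique}).
\end{enumerate}

Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:theory} states the results. Section~\ref{sec:alg} gives a linear test for identifiability, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Problem Setup and Challenges}\label{sec:setup}

\subsection{Notations}
Vectors and matrices are bold, and $\odot$ and $\oslash$ are the entrywise product and quotient. We put $r=R+1$. Spans, written $\langle\cdot\rangle$, and dimensions are over $\RR$ unless stated otherwise. A \emph{plane} is a two-dimensional subspace. For subspaces $L_k$ and an index set $A$, we write $L_A=\sum_{k\in A}L_k$. A property holds \emph{generically} if it holds outside a proper algebraic subset.

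\subsection{Bag-of-Patches Model}
Let $\vec f_0=\vec 1$ and $\mat F=[\vec f_0\ \vec f_1\ \cdots\ \vec f_R]\in\RR^{M\times r}$, with $M\ge r$. In matrix form, \eqref{eq:pixel} reads
\begin{equation}\label{eq:model}
 \mat Y^{(k)}=\diag(\vec v^{(k)})\,\mat F\,\mat C^{(k)},\qquad k=1,\dots,K,
\end{equation}
with $\vec v^{(k)}>0$, $\mat F>0$ and $\mat C^{(k)}\ge0$. Let $L_k\subseteq\RR^r$ be the column space of $\mat C^{(k)}$. We assume $\dim L_k\ge2$, since a rank-one patch is consistent with any signatures. We also assume that the $L_k$ together span $\RR^r$. The coefficients are otherwise arbitrary. Genericity of $\mat F$ is understood with the coefficients fixed.

\subsection{Problem Formulation}

\begin{definition}[Solution]\label{def:sol}
A \emph{solution} is a list of real vectors $\tilde{\vec v}^{(k)}$ without zero entries such that
\[
 \tilde{\mat Y}=\big[\diag(\tilde{\vec v}^{(1)})^{-1}\mat Y^{(1)}\ \cdots\ \diag(\tilde{\vec v}^{(K)})^{-1}\mat Y^{(K)}\big]
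\]
factors as $\tilde{\mat F}\tilde{\mat C}$ with $\tilde{\mat F}\in\RR^{M\times r}$. It is \emph{nonnegative} if all $\tilde{\vec v}^{(k)}>0$ and one can take $\tilde{\mat F}>0$ and $\tilde{\mat C}\ge0$. Two solutions are \emph{equivalent} if they differ by $\tilde{\vec v}^{(k)}\mapsto\epsilon_k\,\vec d\odot\tilde{\vec v}^{(k)}$ for scalars $\epsilon_k$ and one vector $\vec d$.
\end{definition}

If $\mat F$ has rank $r$, a solution equivalent to the true one has $\tilde{\mat F}=\diag(\vec d)^{-1}\mat F\mat T$ with $\mat T$ invertible. For $R=1$ this is the linear fractional ambiguity of \cite{hollis}. We count solutions up to equivalence.

\noindent{\bf A Key Challenge --- Inequivalent Solutions:}
Let $R=2$, and let three patches mix the pairs $(\vec f_0,\vec f_1)$, $(\vec f_1,\vec f_2)$ and $(\vec f_2,\vec f_0)$. The identity
\[
 \vec v\odot(a\vec f_i+b\vec f_j)=(\vec v\odot\vec f_i\odot\vec f_j)\odot\big(a\,\vec1\oslash\vec f_j+b\,\vec 1\oslash\vec f_i\big)
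\]
gives a second nonnegative solution, which is not equivalent to the first. Neither more bands nor pure pixels remove it.

\section{Theory}\label{sec:theory}

We first express solutions through rational functions, then classify them, and finally derive the identifiability condition.

\subsection{Solutions to the Bag-of-Patches Model}
Let $\KK=\RR(z_1,\dots,z_R)$. Identify $\vec c\in\RR^r$ with the affine function $c(\vec z)=c_0+\sum_jc_jz_j$, so that each $L_k$ is a subspace of $\KK$. Write row $i$ of $\mat F$ as $(1,\vec z_i)$. Band $i$ of pixel $p$ is then $v^{(k)}_ic_p(\vec z_i)$.

\begin{definition}[Realization]\label{def:real}
A \emph{realization} is a family $(q_kL_k)$, with $0\ne q_k\in\KK$, such that $\dim\sum_kq_kL_k\le r$. Families that differ by a common factor are identified. The family $(L_k)$ is the \emph{trivial} realization.
\end{definition}

If $qL_k=L_k$, then $q$ is algebraic over $\RR$ and hence constant. A realization thus determines the $q_k$ up to individual constants and a common factor. If they are finite and nonzero at every band, it \emph{induces} the solution
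\begin{equation}\label{eq:induce}
 \tilde v^{(k)}_i=v^{(k)}_i/q_k(\vec z_i).
\end{equation}

\begin{definition}[Overlap]
The patches \emph{overlap} if every partition $A_1,\dots,A_m$ of $\{1,\dots,K\}$ into $m\ge2$ nonempty groups satisfies
\begin{equation}\label{eq:overlap}
 \sum_{j=1}^m\big(\dim L_{A_j}-1\big)\ge r .
\end{equation}
\end{definition}

Two patches overlap exactly when their subspaces share a plane. With more patches, \eqref{eq:overlap} can hold even if all pairwise intersections are zero.

\begin{proposition}\label{prop:basic}
(a) If the patches do not overlap and $\mat F$ has rank $r$, then realizations induce infinitely many inequivalent solutions.
(b) Every nontrivial realization induces, for a nonempty open set of positive signatures, a nonnegative solution that is not equivalent to the true one.
\end{proposition}

\begin{proof}
(a) Take a partition that violates \eqref{eq:overlap}. Let $w_j\in L_{A_j}$ be a positive combination of the coefficient columns in group $j$, and put $q_k=1/w_j$ for $k\in A_j$. All the spaces $L_{A_j}/w_j$ contain $1$, so their sum has dimension at most $1+\sum_j(\dim L_{A_j}-1)\le r$. With $w_2,\dots,w_m$ fixed, nonproportional choices of $w_1$ give inequivalent solutions.

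(b) Choose $\vec z^*>0$ at which all $q_k$ are finite and nonzero, and change signs so that they are positive there. The nonzero functions $q_kc_p$ lie in $V'=\sum_kq_kL_k$ and are positive at $\vec z^*$. Scaled to have value $1$ there, they lie in a simplex of the affine hyperplane $\{\phi\in V':\phi(\vec z^*)=1\}$. This simplex has at most $r$ vertices, and they are functions that are positive near $\vec z^*$. If all bands are near $\vec z^*$, evaluating the vertices gives $\tilde{\mat F}>0$ with $\tilde{\mat C}\ge0$. Some $q_k/q_l$ is nonconstant, so for generic such bands the solution is not equivalent to the true one.
\end{proof}

\subsection{Solution Ambiguity}
Assume that the patches overlap. In the next definition $(L_k)$ may be any realization.

\begin{definition}[Cores and Flips]\label{def:core}
A \emph{core} is a partition $A_1,\dots,A_m$ of the patches together with planes $P_j=\langle a_j,b_j\rangle\subseteq L_{A_j}$ whose sum $W$ satisfies
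\begin{equation}\label{eq:core}
 \dim\sum_kL_k=\dim W+\sum_{j=1}^m\big(\dim L_{A_j}-2\big).
\end{equation}
A \emph{flip} multiplies every $L_k$ with $k\in A_j$ by $g_j$, in one of two situations.
\begin{enumerate}
\item The core is \emph{graphic} if $\dim W\ge3$ and $W$ has a basis $(\omega_i)$ such that each $P_j$ is spanned by two basis elements. Its \emph{inversion} has $g_j=1/(\omega_i\omega_{i'})$ for $P_j=\langle\omega_i,\omega_{i'}\rangle$.
\item The core is \emph{cyclic} if $\dim W=m\ge3$ and any $s$ of the planes, $0<s<m$, span at least $s+1$ dimensions. Its \emph{transposition} has as multipliers the coefficients of the linear relation
\begin{equation}\label{eq:transp}
 \sum_{j=1}^m g_j\,(a_j\nabla b_j-b_j\nabla a_j)=0 .
\end{equation}
\end{enumerate}
\end{definition}

Condition \eqref{eq:core} says that group $j$ is attached to the other patches only along $P_j$. In the example of Section~\ref{sec:setup}, each group is a single patch and the core is of both kinds.

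\begin{lemma}\label{lem:flip}
In a cyclic core, a nontrivial relation \eqref{eq:transp} exists, is unique up to a common factor, and has no zero coefficient. Every flip produces a realization. An inversion always changes the realization. A transposition changes it if and only if the bivectors $a_j\wedge b_j\in\bigwedge^2W$ are linearly independent.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. Our main result is that there are no other ambiguities.

\begin{theorem}\label{thm:main}
If the patches overlap, every realization is obtained from the trivial one by a sequence of flips. There are at most $R!$ realizations.
\end{theorem}

The proof occupies Appendices~\ref{app:quad}--\ref{app:main}. A second-order expansion at one point handles arrangements that cannot be split. The others split along subspaces that every realization preserves. In the language of vision, Theorem~\ref{thm:main} lists all real camera arrangements that have the same multiview variety as a given one satisfying \eqref{eq:overlap}. The next result transfers it to finitely many bands.

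\begin{theorem}\label{thm:bands}
Suppose the patches overlap and $M\ge R^2+R+2$. For generic $\mat F$, formula \eqref{eq:induce} is a bijection from realizations to equivalence classes of solutions. In contrast, for $R\ge2$ and $r\le M\le R^2+R$, there are overlapping patches with infinitely many inequivalent nonnegative solutions for generic positive $\mat F$.
\end{theorem}

The proof is in Appendix~\ref{app:bands}. Genericity allows smooth spectra. If the signatures sample algebraically independent analytic functions on an interval of wavelengths, almost every choice of band centers gives a generic $\mat F$.

\subsection{Identifiability Conditions}

\begin{theorem}\label{thm:unique}
For $M\ge R^2+R+2$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For generic $\mat F$, every solution is equivalent to the true one.
\item For almost every positive $\mat F$, every nonnegative solution is equivalent to the true one.
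\item The patches overlap, $(L_k)$ has no graphic core, and in each of its cyclic cores the bivectors $a_j\wedge b_j$ are linearly dependent.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). If (iii) fails, Proposition~\ref{prop:basic}(a) or Lemma~\ref{lem:flip} gives a nontrivial realization, and (ii) fails by Proposition~\ref{prop:basic}(b). If (iii) holds, no flip changes the trivial realization, so (i) follows from Theorems~\ref{thm:main} and~\ref{thm:bands}.
\end{proof}

With one unit of slack in \eqref{eq:overlap}, only a global elementwise inversion can survive.

\begin{corollary}\label{cor:strict}
Let $R\ge2$. Suppose the patches overlap, and \eqref{eq:overlap} is strict whenever no group spans $\RR^r$. If all $L_k$ are coordinate planes of one basis, there are exactly two realizations. Otherwise there is exactly one.
\end{corollary}

The proof is at the end of Appendix~\ref{app:main}.

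\subsection{Complete Solutions}
Once the backgrounds are identified, the pixels of all patches can be pooled. For example, the full-tightness result of \cite{hollis} extends as follows.

\begin{corollary}\label{cor:pure}
Let $M\ge R^2+R+2$, let $\mat F$ be generic, and let (iii) hold. Suppose each of $\vec f_0,\dots,\vec f_R$ occurs alone in some pixel of some patch. For any solution with positive entries, the columns of $\tilde{\mat Y}$ generate a cone with $r$ extreme rays. Dividing these rays entrywise by one of them gives $\vec f_0\oslash\vec f_l,\dots,\vec f_R\oslash\vec f_l$ for some $l$, up to order and positive scaling.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:unique}, $\tilde{\mat Y}=\diag(\vec d)^{-1}\mat F[\mat C^{(1)}/\epsilon_1\ \cdots\ \mat C^{(K)}/\epsilon_K]$, where we may take $\vec d>0$ and $\epsilon_k>0$. The coefficient columns generate the nonnegative orthant, so the extreme rays are spanned by the vectors $\vec f_j\oslash\vec d$.
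\end{proof}

\section{Algorithms}\label{sec:alg}

The proof yields a sufficient test for identifiability that uses only linear algebra and does not enumerate partitions.
\begin{enumerate}
\item Draw a generic $\vec x\in\RR^R$ and compute $S_k=\{w\in L_k:w(\vec x)=0\}$.
\item Compute a basis of the relations $\sum_kw_k=0$ with $w_k\in S_k$.
\item Solve the linear equations $\sum_kw_k\eta_k=0$, one polynomial identity for each basis relation, for affine functions $\eta_k$ that vanish at $\vec x$. Accept if every solution has $\eta_1=\dots=\eta_K$.
\end{enumerate}
Acceptance implies condition (iii) of Theorem~\ref{thm:unique}. Indeed, it rules out a splitting of $\sum_kS_k$ into a direct sum over two groups, since each group could then be given its own $\eta$. The patches therefore overlap by Lemma~\ref{lem:tight}, and the realization is unique by Lemma~\ref{lem:jet}. Conversely, the proof of Proposition~\ref{prop:nosplit} shows that the test accepts under the hypotheses of Corollary~\ref{cor:strict} whenever some patch has rank at least three.

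\section{Examples}\label{sec:ex}

The following counts assume generic signatures and $M\ge R^2+R+2$.

\noindent{\bf Two materials:}
Let $R=2$. If the $L_k$ take exactly two values, both planes, there are infinitely many solutions. If they are exactly three planes without a common line, there are two. In all other cases there is one, by Proposition~\ref{prop:nosplit}.

\noindent{\bf The bound $R!$ is attained:}
Let $R\ge2$, put $z_0=z_r=1$, and take $L_k=\langle z_{k-1},z_k\rangle$ for $k=1,\dots,r$. These patches overlap. The ratios $t_k=z_k/z_{k-1}$ have product $1$. List them in any cyclic order, and replace each $L_k$ by the span of the partial products just before and just after $t_k$. This gives a realization. Different cyclic orders give different monomials $q_k/q_l$ for some pair $k,l$. There are thus $R!$ solutions, all nonnegative.

\noindent{\bf Higher rank does not prevent ambiguity:}
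Let $R=5$ and take $\langle z_0,z_1,z_3\rangle$, $\langle z_1,z_2,z_4\rangle$ and $\langle z_2,z_0,z_5\rangle$, with $z_0=1$. These patches overlap and have rank three. The coordinate planes of $\langle z_0,z_1,z_2\rangle$ form a graphic core, so there is a second solution.

\noindent{\bf A shared mixture:}
Suppose all $L_k$ contain one vector $c\ne0$. By \eqref{eq:core}, every plane of a graphic or cyclic core contains $c$. A graphic core would be a star, and grouping the patches by its edges would violate \eqref{eq:overlap}. In a cyclic core the $m$ bivectors lie in the $(m-1)$-dimensional space $c\wedge W$. Overlap alone is therefore necessary and sufficient for identifiability in this case.

\section{Conclusion}\label{sec:conc}

We have classified the solutions of the noiseless bag-of-patches model for any number of generic foreground signatures and arbitrary coefficients. The answer depends only on the arrangement of coefficient subspaces, and every finite ambiguity comes from a graphic or a cyclic core. We have not proved error bounds under noise or given an efficient algorithm for finding a solution, and we report no numerical experiments.

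\appendix

\subsection{Preliminaries and Proof of Lemma~\ref{lem:flip}}\label{app:prelim}

A \emph{system} is a finite family $(L_k)_{k\in E}$ of finite-dimensional real subspaces of $\KK$, each of dimension at least two. Put $V=L_E$. Let $\KK(L)$ be the field generated by the ratios of elements of $L$. Let $\rho(A)$ be the transcendence degree over $\RR$ of the field generated by the $\KK(L_k)$, $k\in A$. Rescaling the $L_k$ does not change $\rho$, and $\dim L_A\ge\rho(A)+1$ for nonempty $A$.

We call $A$ \emph{tight} if equality holds, and \emph{inseparable} if $\rho(A')+\rho(A\setminus A')>\rho(A)$ for every nonempty proper $A'\subset A$. A system is \emph{connected} if $E$ is tight and inseparable. Its \emph{rank} is $n=\rho(E)$. A realization of a tight system is a rescaling in which $E$ is again tight, taken up to a common factor.

If $E$ is tight, divide $V$ by one element of a basis and use the others as new variables. This turns $V$ into the space of affine functions on $\RR^n$. Whenever the $L_k$ consist of affine functions, we place the origin at a generic point $\vec x$, write $S$ for the space of linear forms, and put $S_k=L_k\cap S$. The differentials at $\vec x$ of the ratios from $L_k$ span $S_k$. By the Jacobian criterion,
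\[
 \rho(A)=\dim S_A .
\]
In particular, every set is a disjoint union of inseparable \emph{components} whose ranks add up to its rank.

\begin{lemma}\label{lem:bir}
Let $E$ be tight.
(a) A real-linear map $\sigma:V\to\KK$ with $a\sigma(b)=b\sigma(a)$ for all $k$ and all $a,b\in L_k$ is multiplication by an element of $\KK$.
(b) The fields $\KK(L_k)$ generate $\KK(V)$. Hence $\KK(V)$ is the same in all realizations.
\end{lemma}

\begin{proof}
Take $V$ to be the affine functions of $z_1,\dots,z_n$. In (a), subtract a multiplication map so that $\sigma(1)=0$. Then $\sigma$ is the restriction of the derivation $\sum_i\sigma(z_i)\partial_i$. This derivation kills all ratios $b/a$, which have transcendence degree $n$, so it is zero. For (b), the linear equations $\sigma(1)=1$ and $\sigma(b)=(b/a)\sigma(a)$ have the unique solution $\sigma(z_i)=z_i$. That solution lies in the field generated by the coefficients.
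\end{proof}

\begin{lemma}\label{lem:const}
Let $A$ be inseparable, and let $u_k$, $k\in A$, lie in a real vector space. Suppose that $\sum_kw_k\otimes u_k=0$ for every relation $\sum_kw_k=0$ with $w_k\in S_k$. Then all $u_k$ are equal.
\end{lemma}

\begin{proof}
Applying linear functionals, we may assume that the $u_k$ are scalars. The hypothesis says that some linear map on $S_A$ acts as $u_k$ on each $S_k$. Two distinct eigenvalues would separate $A$.
\end{proof}

The first assertion of the next lemma is a form of the rank formula in \cite{lovasz,rydell}. We include a short proof.

\begin{lemma}\label{lem:tight}
If the $L_k$ consist of affine functions, every inseparable set is tight. The patches overlap if and only if their index set is inseparable, and they then form a connected system of rank $R$.
\end{lemma}

\begin{proof}
Let $A$ be inseparable and choose $u_k\in L_k$ with $u_k(\vec x)=1$. The space of relations among the $S_k$, $k\in A$, has locally constant dimension as the generic point moves. So for any direction $\vec\delta$, a relation $\sum w_k=0$ extends smoothly to relations $\sum w_k^\tau=0$ with $w_k^\tau\in L_k$ vanishing at $\vec x+\tau\vec\delta$. Differentiating at $\tau=0$ gives $\sum\dot w_k=0$ and $\dot w_k+w_k(\vec\delta)u_k\in S_k$. Hence $\sum w_k(\vec\delta)u_k\in S_A$ for every $\vec\delta$. By Lemma~\ref{lem:const}, the $u_k$ agree modulo $S_A$, so $\dim L_A=\dim S_A+1$.

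The components $A_j$ of the set of patches therefore satisfy $\sum_j(\dim L_{A_j}-1)=\rho(E)\le R$. Under overlap there is only one. Conversely, if $E$ is inseparable, then $\rho(E)=R$, and every partition into at least two groups has $\sum_j(\dim L_{A_j}-1)\ge\sum_j\rho(A_j)>R$.
\end{proof}

Inseparability depends only on $\rho$. An inseparable subset of a tight system is therefore tight \emph{in every realization}.

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
We may take $V$ to consist of affine functions. By \eqref{eq:core}, a flip gives a realization as soon as $\dim\sum_jg_jP_j\le\dim W$. For an inversion, $g_jP_j=\langle1/\omega_i,1/\omega_{i'}\rangle$, so this holds. Two of the planes are distinct, and their multipliers have a nonconstant ratio.

In a cyclic core put $t_j=b_j/a_j$. These $m$ functions are algebraically dependent because $\dim W=m$. A minimal dependent subset, of size $s$, is inseparable, so its planes span $s$ dimensions by Lemma~\ref{lem:tight}. This forces $s=m$. Thus any $m-1$ of the $t_j$ are independent. Since $a_j\nabla b_j-b_j\nabla a_j=a_j^2\nabla t_j$, the claims about \eqref{eq:transp} follow.

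A change of basis in $P_j$ changes $g_j$ only by a constant. By Rado's transversal theorem \cite{oxley}, subspaces any $s$ of which span at least $s$ dimensions have independent representatives. So we may assume that $a_1,\dots,a_m$ is a basis of $W$. Write $\vec b=\mat B\vec a$ with $\mat B$ real, so that $(\mat B-\diag\vec t)\vec a=0$. Let $\vec a'\ne0$ satisfy
\begin{equation}\label{eq:leftker}
 (\mat B^T-\diag\vec t)\,\vec a'=0 .
\end{equation}
Differentiating the first equation and multiplying by $\vec a'^T$ gives $\sum_ja'_ja_j\nabla t_j=0$. Hence $g_j=a'_j/a_j$. By \eqref{eq:leftker}, $g_jP_j=\langle a_j',t_ja'_j\rangle$ lies in $\langle a'_1,\dots,a'_m\rangle$, as required.

The flip is trivial exactly when \eqref{eq:transp} has a nonzero constant solution. The map $a\wedge b\mapsto a\nabla b-b\nabla a$ is injective on bivectors of affine functions, which proves the last assertion.
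\end{proof}

\subsection{Quadratic Derivations Force a Graph}\label{app:quad}

Call linear forms $(\eta_e)$ \emph{compatible} with nonzero linear forms $(\xi_e)$ if
\[
 \sum_ec_e\xi_e=0\quad\Longrightarrow\quad\sum_ec_e\xi_e\eta_e=0 .
\]
Compatibility is preserved by rescaling any $\xi_e$, by scaling all $\eta_e$ together, and by adding a common form to all $\eta_e$. Proportional $\xi_e$ have equal $\eta_e$. If $A$ is inseparable for the lines $\langle\xi_e\rangle$, then
\begin{equation}\label{eq:modspan}
 \eta_e-\eta_{e'}\in S_A\qquad(e,e'\in A).
\end{equation}
To see this, project the quadratic identity to $S_A\otimes(S/S_A)$ and apply Lemma~\ref{lem:const}.

For a graph, we take a variable $y_i$ for each vertex and assign $\xi_e=y_i-y_j$ to an edge $e$ oriented from $i$ to $j$. The space $S$ consists of the forms with coefficient sum zero. We call a simple graph \emph{admissible} if it is 3-connected or a triangle.

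\begin{lemma}\label{lem:vertex}
For an admissible graph, every family $\eta_e\in S$ satisfying \eqref{eq:modspan} has the form
\[
 \eta_e=\eta+\lambda(y_i+y_j)+\beta_e\xi_e\qquad(e=ij),
\]
with a common form $\eta$ and scalars $\lambda,\beta_e$. If the family is compatible, all $\beta_e$ vanish.
\end{lemma}

\begin{proof}
The edges avoiding a vertex $v$ form an inseparable set. So the coefficient of $y_v$ in $\eta_e$ has one value $s_v$ on these edges. Put $\eta=\sum_vs_vy_v$. Then $\eta_e-\eta$ involves only $y_i$ and $y_j$, and its coefficient sum is $-\sum_vs_v=:2\lambda$. Compatibility around an oriented cycle gives $\sum_e\beta_e\xi_e^2=0$, in which the coefficient of $y_iy_j$ is $-2\beta_e$. Every edge lies on a cycle.
\end{proof}

A set of vectors of rank $n$ is \emph{3-connected} if, for $j=1,2$, it has no partition $(X,Y)$ with $|X|,|Y|\ge j$ and $\rank X+\rank Y\le n+j-1$. We use three facts from matroid theory.
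\begin{itemize}
\item Deleting one element of a 3-connected matroid of rank at least three leaves an inseparable spanning set \cite{oxley}.
\item Such a matroid has an element whose contraction is 3-connected once parallel elements are identified \cite{cunningham,seymour}. This also follows from Tutte's wheels-and-whirls theorem.
\item The edge vectors of a connected simple graph on at least three vertices are 3-connected exactly when the graph is admissible \cite{oxley}.
\end{itemize}

\begin{proposition}\label{prop:quad}
Let $(\xi_e)$ be pairwise nonproportional forms that span $S$ and are 3-connected, with $n=\dim S\ge2$. Suppose there is a compatible family $\eta_e\in S$ whose members are not all equal. Then, after rescaling, the $\xi_e$ are the edge forms of an admissible graph, and $\eta_e=\eta+\lambda(y_i+y_j)$ with $\lambda\ne0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:vertex} it suffices to find the graph. We use induction on $n$.

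For $n=2$, compatibility gives a quadratic map $\theta:\RR^2\to\RR^2$ with $\xi_e\circ\theta=\xi_e\eta_e$. The cubic $\det[\vec y,\theta(\vec y)]$ vanishes on each line $\xi_e=0$. With four or more lines it is zero, so $\theta(\vec y)=\eta(\vec y)\vec y$ and all $\eta_e$ equal $\eta$. Hence there are three forms, and they give a triangle.

\noindent\textbf{Contraction:}
Let $n\ge3$. Choose $e_0$ as in the second fact, and put $h=\xi_{e_0}$. The remaining forms are still compatible modulo $h$. Suppose that $\eta_e=\eta+b_eh$ for all $e\ne e_0$. Every relation $\sum c_e\xi_e=0$ among these elements then gives $\sum c_eb_e\xi_e=0$. By the first fact and Lemma~\ref{lem:const}, the $b_e$ are equal. Since $h$ is a combination of the other forms, $\eta_{e_0}$ also equals their common $\eta_e$, a contradiction.

The induction hypothesis therefore applies modulo $h$. It gives a multigraph $\Gamma$ on $n$ vertices whose underlying simple graph is admissible. Regard $S$ as the space of forms in $y_1,\dots,y_n,h$ whose $y$-coefficients sum to zero. After subtracting a common form from the $\eta_e$ and scaling, we have
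\[
 \xi_e=y_i-y_j+a_eh,\qquad \eta_e=y_i+y_j+b_eh,\qquad \eta_{e_0}=\zeta,
\]
where the $y$-coefficients of $\zeta$ sum to $2$. Reversing an edge changes the signs of $\xi_e$ and $a_e$. Choose a vertex $v$ whose coefficient in $\zeta$ is nonzero.

Around an oriented cycle, possibly of length two, compatibility gives $\sum\xi_e\eta_e=(\sum a_e)h\zeta$. If the cycle avoids $v$, the left side does not contain $y_v$, so $\sum a_e=0$. By adding multiples of $h$ to the variables $y_i$, we can thus make $a_e=0$ on $\Gamma-v$. The edges of $\Gamma-v$ are inseparable, and the forms $y_i+y_j$ are compatible on them. By Lemma~\ref{lem:const}, $b_e$ is constant on $\Gamma-v$. Subtracting a multiple of $h$ from all $\eta_e$ makes this constant zero.

\noindent\textbf{Edges at $v$:}
Orient these edges away from $v$. Two of them, $e$ and $e'$, together with a possibly empty path in $\Gamma-v$, form a cycle whose forms sum to $(a_e-a_{e'})h$. Compatibility for this cycle, divided by $h$, says that
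\begin{equation}\label{eq:psi}
 \psi=(a_e+b_e)y_v+(a_e-b_e)y_i+a_eb_eh-a_e\zeta
\end{equation}
is the same for all edges $e=vi$. Let $\pi$ delete the terms in $y_v$ and $h$. Then
\begin{equation}\label{eq:line}
 (a_e-b_e)y_i=\pi\psi+a_e\pi\zeta .
\end{equation}
We claim that $a_e$ takes at most two values on the edges at $v$.

\noindent\underline{Case $\pi\zeta=0$}: Since $v$ has two distinct neighbors, \eqref{eq:line} forces $\pi\psi=0$ and $b_e=a_e$. The coefficient of $h$ in \eqref{eq:psi} is then a fixed monic quadratic equation for $a_e$.

\noindent\underline{Case $\pi\zeta\ne0$}: Three values of $a_e$ would give three distinct collinear points on the coordinate axes. Nonzero points on three different axes are not collinear, so two of the points share an axis. The line in \eqref{eq:line} is therefore an axis, say that of $y_i$. For edges $vj$ with $j\ne i$, the left side of \eqref{eq:line} must vanish, so these edges have a common value of $a_e$. Adding a multiple of $h$ to $y_v$ makes it zero. Now $e_0$ and the edges $vi$ have rank at most $2$, and all other edges have rank at most $n-1$. Both sets have at least two elements. This contradicts 3-connectivity.

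So $a_e$ takes at most two values. It takes exactly two, say $a$ and $a'$, because $h$ is spanned by the other forms. Replace $v$ by two vertices with variables $y_v+ah$ and $y_v+a'h$. Every $\xi_e$, including $h$, is now proportional to a difference of two of the $n+1$ variables. The resulting graph is admissible by the third fact.
\end{proof}

\subsection{Systems That Do Not Split}\label{app:nosplit}

Consider a connected system, with $V$ the space of affine functions. By Lemma~\ref{lem:bir}(b), a realization can be normalized so that all $q_k\in\KK(V)$. Let $V'$ be its span. Call it \emph{regular} at $\vec x$ if the $q_k$ are finite and nonzero there and taking first-order Taylor polynomials is an isomorphism $V'\to V$. This holds at generic $\vec x$, by tightness and the Jacobian criterion. Let $\iota:V\to V'$ be the inverse isomorphism. Scale so that $q_k(\vec x)=1$, and let $\eta_k\in S$ be the linear part of $q_k$. Then
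\begin{equation}\label{eq:iota}
 q_kw=\iota\big(w+w(\vec x)\eta_k\big)\qquad(w\in L_k).
\end{equation}

\begin{lemma}\label{lem:jet}
(a) If $\sum_kw_k=0$ with $w_k\in S_k$, then $\sum_kw_k\eta_k=0$.
(b) Two realizations that are regular at $\vec x$ coincide if their linear parts $\eta_k$ and $\eta_k^*$ differ by a form independent of $k$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:iota}, $\sum q_kw_k=\iota(\sum w_k)=0$. Take the quadratic part.
(b) Multiply the second realization by a common factor so that $\eta_k^*=\eta_k$. Then $\iota^*\iota^{-1}$ acts on $q_kL_k$ as multiplication by $q_k^*/q_k$. These ratios are equal by Lemma~\ref{lem:bir}(a).
\end{proof}

A connected system of rank $n$ \emph{splits} if $E$ has a partition into nonempty sets $A,A'$ with $\rho(A),\rho(A')\le n-1$ and $\rho(A)+\rho(A')\le n+1$. By inseparability the sum is then exactly $n+1$. A system of rank two never splits.

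\begin{proposition}\label{prop:nosplit}
Suppose a connected system of rank $n\ge2$ does not split and has a nontrivial realization. Then all $L_k$ are coordinate planes of one basis of $V$, and the corresponding inversion is the only nontrivial realization.
\end{proposition}

\begin{proof}
Take a nontrivial realization and a generic $\vec x$. By Lemma~\ref{lem:jet}(b), the $\eta_k$ are not all equal. In each $S_k$ choose $2\dim S_k-1$ vectors, any $\dim S_k$ of which form a basis, and attach $\eta_k$ to each of them. This family is compatible by Lemma~\ref{lem:jet}(a). Identify proportional vectors.

The resulting set is 3-connected. Otherwise, since no two of its vectors are proportional, it has a partition whose ranks are at most $n-1$ and sum to at most $n+1$. Each $S_k$ is spanned by those of its vectors that lie on one side. Assigning $k$ to that side would split the system.

Proposition~\ref{prop:quad} now gives an admissible graph with $\eta_e=\eta+\lambda(y_i+y_j)$ and $\lambda\ne0$. Different edges have different $\eta_e$, so each $S_k$ is a line. Two indices with the same edge are inseparable and hence have the same plane. Write $L_e=\langle1+\alpha_e,\xi_e\rangle$ with $\alpha_e\in S$. By Lemma~\ref{lem:tight}, the $\alpha_e$ satisfy \eqref{eq:modspan}. Lemma~\ref{lem:vertex} therefore gives
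\[
 L_e=\langle u_e,\xi_e\rangle,\qquad u_e=1+\alpha+\mu(y_i+y_j).
\]
Put $t_e=\xi_e/u_e$ and $\omega_i=1+\alpha+2\mu y_i$. The $\omega_i$ lie in $V$, because the coefficients of $\alpha$ sum to $-2\mu$. We have $(1+\mu t_e)/(1-\mu t_e)=\omega_i/\omega_j$. Multiplying around an oriented cycle yields
\begin{equation}\label{eq:cycle}
 \sigma_1(\vec t)+\mu^2\sigma_3(\vec t)+\mu^4\sigma_5(\vec t)+\dots=0,
\end{equation}
where $\sigma_d$ is the elementary symmetric polynomial of degree $d$ in the $t_e$ of the cycle. For $\mu=0$ this holds directly, since the $t_e$ then have a common denominator.

By \eqref{eq:iota}, we also have $t_e=\iota(\xi_e)/\iota(u_e+\eta_e)$. The same computation gives \eqref{eq:cycle} with $\mu+\lambda$ in place of $\mu$. Subtracting and taking cubic terms at $\vec x$ gives
\[
 \big((\mu+\lambda)^2-\mu^2\big)\,\sigma_3(\vec\xi)=0 .
\]
The forms of the cycle satisfy only $\sum\xi_e=0$, and $\sigma_3(1,1,-2,0,\dots,0)\ne0$. Hence $\lambda=-2\mu$, and so $\mu\ne0$. It follows that $L_e=\langle\omega_i,\omega_j\rangle$, and the $n+1$ functions $\omega_i$ form a basis of $V$.

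The inversion for this basis is regular at $\vec x$, with linear parts $-2\alpha-2\mu(y_i+y_j)$. By Lemma~\ref{lem:jet}(b), it is the given realization. Finally, the basis does not depend on that realization: the lines $\langle\omega_i\rangle$ are exactly the nonzero intersections of distinct planes $L_e$.
\end{proof}

\subsection{Systems That Split}\label{app:split}

A \emph{series partition} of a connected system of rank $n$ is a partition $E_1,\dots,E_m$ of $E$ such that each $E_j$ is tight in every realization, $n_j:=\rho(E_j)\le n-1$, and $\sum_jn_j=n+1$. If the system splits, the components of the two sides form one.

Fix a series partition. The spaces $S_{E_j}$ satisfy exactly one relation $\sum_jw_j=0$ up to scale. Every $w_j$ is nonzero, since otherwise $E_j$ would separate $E$. Hence any $m-1$ of these spaces are independent. Put
\[
 V_j=L_{E_j},\qquad U_j=V_j\cap\sum_{l\ne j}V_l,\qquad
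 \mathcal Z=\Big\{(u_j)\in\bigoplus_jV_j:\ \sum_ju_j=0\Big\}.
\]
Then $\dim\mathcal Z=\sum_j(n_j+1)-(n+1)=m$, and $U_j$ is the $j$th projection of $\mathcal Z$. We call $U_j$ an \emph{interface}. Primes denote the same objects for another realization.

\begin{lemma}\label{lem:interface}
Each $U_j$ has dimension at least two, and $U'_j$ is a multiple of $U_j$ by an element of $\KK$.
\end{lemma}

\begin{proof}
Choose $0\ne a_j\in V_j$. Then $V_j/a_j$ is the space of affine functions in a group $\vec x_j$ of $n_j$ variables. These variables generate $\KK_j=\KK(V_j)$, a field that is the same in all realizations. Treat the $m$ groups as independent by working in
\[
 \mathcal R=\KK_1\otimes_\RR\dots\otimes_\RR\KK_m .
\]
This is the polynomial ring in all $n+1$ variables, with the nonzero polynomials in a single group inverted. By unique factorization, its units are products of functions of single groups.

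Let $\mat H$ be the $m\times m$ matrix whose rows form a basis of $\mathcal Z$, with column $j$ divided by $a_j$. The entries of column $j$ span $U_j/a_j\subset\KK_j$. Over $\KK$ we have $\mat H\vec a=0$. The polynomial $\Delta=\det\mat H\in\mathcal R$ has degree at most one in each group, and it maps to zero under the multiplication map $\mathcal R\to\KK$.

At the generic point $\vec x$, the left kernel of $\mat H$ is the single relation $(w_j)$. So $\mat H$ has rank $m-1$ there, and its right kernel is spanned by $\vec a(\vec x)$. Letting only $\vec x_1$ vary and expanding along the first column gives a nonzero multiple of $w_1/a_1$. Thus $\Delta\ne0$.

The polynomials in the $n+1$ variables that vanish in $\KK$ form a prime ideal of height one. Its irreducible generator involves every group, because any $m-1$ groups are algebraically independent. It divides $\Delta$, so by degrees it equals $\Delta$ up to a constant. Therefore $\Delta$ is irreducible and generates the kernel of $\mathcal R\to\KK$. So does $\Delta'$, and hence $\Delta'/\Delta$ is a unit of $\mathcal R$. Multiplying each $a_j'$ by an element of $\KK_j$, we arrange that $\Delta'=\Delta$.

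Choose a generic real value $\vec p=(\vec p_1,\dots,\vec p_m)$ of the independent variables. Change bases in $\mathcal Z$ and $\mathcal Z'$ so that $\mat H(\vec p)=\mat H'(\vec p)=\mat I$. The determinants still agree. Setting the groups outside any given index set equal to their values in $\vec p$ shows that $\mat H$ and $\mat H'$ have equal principal minors. In particular,
\[
 H'_{jj}=H_{jj},\qquad H'_{jl}H'_{lj}=H_{jl}H_{lj}.
\]
These products are nonzero. Otherwise we would have the polynomial identity
\[
 \Delta(\vec x_j,\vec x_l,\vec p)\,\Delta(\vec p)=\Delta(\vec x_j,\vec p)\,\Delta(\vec x_l,\vec p),
\]
in which undisplayed groups take their values from $\vec p$. This is impossible, because the first factor is irreducible and involves both $\vec x_j$ and $\vec x_l$. Since $H_{jl}$ and $H_{lj}$ depend on different groups, there are real constants with
\begin{equation}\label{eq:lambda}
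 H'_{jl}=\lambda_{jl}H_{jl},\qquad\lambda_{jl}\lambda_{lj}=1 .
\end{equation}
Corresponding columns thus have the same span, so $U'_j/a'_j=U_j/a_j$. Column $j$ has one entry equal to $1$ at $\vec p$ and another that is nonzero but vanishes at $\vec p$. Hence $\dim U_j\ge2$.
\end{proof}

Let $\mathcal U$ be the system $(U_1,\dots,U_m)$. Let $\mathcal L_j$ consist of the $L_k$, $k\in E_j$, together with $U_j$.

\begin{lemma}\label{lem:product}
The system $\mathcal U$ is tight, and $\mathcal L_j$ is connected of rank $n_j$. Realizations of the whole system correspond bijectively to tuples of realizations of $\mathcal U,\mathcal L_1,\dots,\mathcal L_m$. A flip of one entry of such a tuple is induced by a flip of the whole system.
\end{lemma}

\begin{proof}
The relations among the $U_j$ are exactly $\mathcal Z$. Their sum $U$ therefore satisfies
\begin{equation}\label{eq:glue}
 \dim U=\sum_j\dim U_j-m,\qquad \dim V=\dim U+\sum_j(\dim V_j-\dim U_j).
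\end{equation}
The spaces $U_j\cap S$ satisfy at most one relation. So $\mathcal U$ has rank at least $\sum_j(\dim U_j-1)-1=\dim U-1$, and it is tight.

The system $\mathcal L_j$ spans $V_j$, so it is tight of rank $n_j$. Suppose it were separated, with $A\subseteq E_j$ the side that does not contain $U_j$. An element of $S_{E\setminus E_j}$ that lies in $V_j$ lies in $U_j$. It follows that $S_A\cap S_{E\setminus A}=0$, contradicting the inseparability of $E$.

By Lemma~\ref{lem:interface}, each realization of the whole system gives a tuple. Conversely, given a tuple, rescale each $\mathcal L'_j$ so that its copy of $U_j$ agrees with the one in $\mathcal U'$. This determines its subspaces uniquely. By \eqref{eq:glue} they span at most $n+1$ dimensions in total, so they form a realization. Its $m$-dimensional space of relations contains that of $\mathcal U'$ and hence equals it. Its interfaces are thus contained in the prescribed spaces, and equal to them by Lemma~\ref{lem:interface}. The two constructions are inverse to each other.

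Given a core of $\mathcal L_j$, replace the member $U_j$ in its group by all of $E\setminus E_j$. Since $L_{E\setminus E_j}\cap V_j=U_j$, both sides of \eqref{eq:core} increase by $\dim L_{E\setminus E_j}-\dim U_j$. Given a core of $\mathcal U$, replace each $U_j$ by $E_j$. By \eqref{eq:glue}, $V$ is the direct sum of $U$ and complements of the $U_j$ in the $V_j$, so \eqref{eq:core} again persists. In both cases we obtain a core of the whole system with the same planes. Its flip multiplies each of the other entries of the tuple by a common factor, which leaves them unchanged.
\end{proof}

\begin{lemma}\label{lem:thick}
If the series partition has the fewest possible parts and some interface has dimension at least three, then $\mathcal U$ has only one realization.
\end{lemma}

\begin{proof}
Say $\dim U_1\ge3$, and use the matrices of Lemma~\ref{lem:interface}. Divide $\{2,\dots,m\}$ into classes according to proportionality of the functions $H_{j1}$. There are at least two classes, since these functions and $H_{11}$ span at least three dimensions. The classes do not depend on the generic point $\vec p$. By \eqref{eq:lambda}, they are the same in every realization.

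Let $j\ne l$ lie in one class $J$, with $H_{j1}=cH_{l1}$, and let $o\notin J$. Then $H_{o1}$ and $H_{l1}$ are linearly independent. For $o=1$ this holds because only $H_{l1}$ vanishes at $\vec p$. Move $\vec p_o$ to a nearby point, at which column $o$ has value $\vec\nu$, and normalize the matrix again. Its entries $(j,1)$ and $(l,1)$ become
\[
 H_{j1}-\frac{\nu_j}{\nu_o}H_{o1}\qquad\text{and}\qquad H_{l1}-\frac{\nu_l}{\nu_o}H_{o1}.
\]
They remain proportional, so $\nu_j=c\nu_l$. As the nearby point was arbitrary, $H_{jo}=cH_{lo}$.

Row $j$ minus $c$ times row $l$ is therefore a relation supported on $J$. There are $|J|-1$ independent relations of this kind, so $\dim\sum_{j\in J}V_j\le1+\sum_{j\in J}n_j$. Thus $\bigcup_{j\in J}E_j$ is tight, and the argument applies in every realization. Its rank is at most $n-2$, because $n_1\ge2$ and another class exists. Merging each class gives a series partition. By minimality, all classes are singletons.

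For distinct $j,l\ge2$, the products $\Pi=H_{1j}H_{jl}H_{l1}$ and $\bar\Pi=H_{1l}H_{lj}H_{j1}$ are now linearly independent, since their factors in $\vec x_1$ are. Put $\Lambda=\lambda_{1j}\lambda_{jl}\lambda_{l1}$. Equality of the principal minors on $\{1,j,l\}$ gives
\[
 (\Lambda-1)\Pi+(\Lambda^{-1}-1)\bar\Pi=0,
\]
so $\Lambda=1$. Hence $\mat H'=\mat D\mat H\mat D^{-1}$ for a constant diagonal matrix $\mat D$. The kernels over $\KK$ are spanned by $\vec a'$ and $\vec a$, so $\vec a'=g\mat D\vec a$ for some $g\in\KK$. Thus $U_j'=gU_j$ for every $j$. By Lemma~\ref{lem:product}, all realizations of $\mathcal U$ arise in this way.
\end{proof}

It remains to treat interfaces that are all planes. We use the following result \cite[Theorem~1.1]{cggr}. A square matrix is \emph{irreducible} if the digraph of its nonzero entries is strongly connected. A \emph{cut-transpose} is the operation
\begin{equation}\label{eq:ct}
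 \begin{bmatrix}\mat B_1&\vec u_1\vec w_2^T\\ \vec u_2\vec w_1^T&\mat B_2\end{bmatrix}
 \longmapsto
 \begin{bmatrix}\mat B_1&\vec u_1\vec u_2^T\\ \vec w_2\vec w_1^T&\mat B_2^T\end{bmatrix}
\end{equation}
for a partition $(J_1,J_2)$ of the indices into sets of size at least two. If two irreducible matrices over a field have the same principal minors, then a sequence of cut-transposes takes the first to a matrix that is diagonally similar to the second or to its transpose.

\begin{lemma}\label{lem:thin}
If all interfaces are planes, then the realizations of $\mathcal U$ are connected by flips, and there are at most $(m-1)!$ of them.
\end{lemma}

\begin{proof}
For $m=2$ the two planes coincide in every realization. Let $m\ge3$. The off-diagonal entries of a column of $\mat H$ are now proportional, since they lie in a plane and vanish at $\vec p$. Divide column $j$ of both $\mat H$ and $\mat H'$ by one of these entries, and multiply $a_j$ and $a_j'$ by it. We obtain
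\[
 \mat H=\mat B-\diag\vec t,\qquad\mat H'=\mat B'-\diag\vec t,
\]
where $t_j\in\KK_j$ is nonconstant and $\mat B,\mat B'$ are real with nonzero off-diagonal entries. They have the same principal minors. Moreover, $U_j=\langle a_j,t_ja_j\rangle$ and $U'_j=\langle a'_j,t_ja'_j\rangle$.

Conversely, let $\mat B''$ be any real matrix with these principal minors. Over $\KK$, the matrix $\mat B''-\diag\vec t$ is singular. Its proper principal submatrices are not, because any $m-1$ of the $t_j$ are algebraically independent. Its kernel is therefore spanned by a vector $\vec a''$ without zero entries, and the planes $\langle a_j'',t_ja_j''\rangle$ form a realization. Diagonally similar matrices give the same realization. The planes indexed by $J$ span $|J|+\rank\mat B''[J,J^c]$ dimensions, so irreducibility is exactly the spanning condition for a cyclic core. It holds for $\mat B''$ by the independence of the $t_j$.

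\noindent\textbf{Flips:}
By \eqref{eq:leftker}, transposing the whole matrix is a flip. Now let a matrix with these minors have the form on the left of \eqref{eq:ct}, with kernel vector $(\vec a_1,\vec a_2)$. Put $a_0=\vec w_1^T\vec a_1$ and $b_0=\vec w_2^T\vec a_2$. The planes indexed by $J_1$ span $\langle\vec a_1,b_0\rangle$. Take $J_1$ as one group, with plane $\langle a_0,b_0\rangle$, and each index of $J_2$ as its own group. This is a core. In the basis $(a_0,\vec a_2)$ its matrix is
\[
 \begin{bmatrix}0&\vec w_2^T\\ \vec u_2&\mat B_2\end{bmatrix}.
\]
Its digraph arises by contracting $J_1$ to a vertex, so it is irreducible and the core is cyclic. Scale the vector in \eqref{eq:leftker} to be $(a_0,\hat{\vec a}_2)$. That equation reads $\vec u_2^T\hat{\vec a}_2=b_0$ and $\vec w_2a_0+\mat B_2^T\hat{\vec a}_2=\vec t_{J_2}\odot\hat{\vec a}_2$. Hence $(\vec a_1,\hat{\vec a}_2)$ is the kernel vector for the right side of \eqref{eq:ct}. Every cut-transpose is thus a flip, and the cited theorem proves the first assertion.

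\noindent\textbf{Counting:}
We count diagonal similarity classes of matrices with the principal minors of $\mat B$. As in \cite{hl}, replace each $\mat B''$ by $(\mat B''-\diag\vec s)^{-1}$ for one generic real $\vec s$. This preserves equality of principal minors and is injective on classes.

At $\vec s=\vec t$, the adjugate of $\mat B-\diag\vec s$ has rank one and no zero entries. For each triple of indices, its two cyclic products are then equal and nonzero. So for generic real $\vec s$, the cyclic products $B_{jl}B_{lo}B_{oj}$ and $B_{lj}B_{ol}B_{jo}$ of the new matrices are nonzero and have nonzero sum. The principal minors determine their sum and product, so they determine this unordered pair.

By induction on $m$, starting from one class for $m=2$, it suffices to show that at most $m-1$ classes share a class of leading $(m-1)\times(m-1)$ blocks. Fix a matrix $\mat B$ in one of these classes. Each of them has a representative with the same leading block and with last column and row given by $\gamma_jB_{jm}$ and $B_{mj}/\gamma_j$ for $j<m$, where $\gamma_1=1$. The triple $\{j,l,m\}$ shows that $\gamma_j/\gamma_l\in\{1,\kappa_{jl}\}$ for a fixed $\kappa_{jl}\ne-1$.

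For $2\le j<m$, let $Z_j$ be the set of classes with $\gamma_j\ne1$. Suppose $Z_j\setminus Z_l$, $Z_l\setminus Z_j$ and $Z_j\cap Z_l$ were all nonempty. The first two give $\kappa_{jl}=\kappa_{j1}=1/\kappa_{l1}$, and the third then gives $\kappa_{j1}^2\in\{1,\kappa_{j1}\}$. This is impossible, since $\kappa_{j1}\notin\{0,1,-1\}$. So any two of the $m-2$ sets $Z_j$ are nested or disjoint. A class is determined by the smallest of these sets that contains it, or by lying in none. There are at most $m-1$ possibilities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:strict}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tight}, it suffices to show that a connected system of rank $n$ has at most $n!$ realizations, all connected by flips. We use induction on $n$. For $n=1$, all subspaces coincide in every realization. If $n\ge2$ and the system does not split, apply Proposition~\ref{prop:nosplit}.

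Otherwise take a series partition with the fewest parts. The induction hypothesis applies to each $\mathcal L_j$, and Lemma~\ref{lem:thick} or Lemma~\ref{lem:thin} applies to $\mathcal U$. By Lemma~\ref{lem:product}, all realizations are connected by flips. Since $a!\,b!\le(a+b-1)!$ for $a,b\ge1$, their number is at most
\[
 (m-1)!\prod_{j=1}^mn_j!\le\Big(m-1+\sum_{j=1}^m(n_j-1)\Big)!=n!.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
A series partition gives equality in \eqref{eq:overlap} with no group spanning $\RR^r$. So the system does not split, and the claim follows from Proposition~\ref{prop:nosplit} and Lemma~\ref{lem:flip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bands}}\label{app:bands}

\begin{proof}
\noindent\textbf{A genericity condition:}
Let $1\le s\le r$, and let $\vec a(\vec z)$ and $\vec b(\vec z)$ each list $s$ of the functions $c_p$, with repetitions allowed. There are finitely many such lists. Consider the nonzero polynomials
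\begin{equation}\label{eq:family}
 \det\big(\diag(\vec a(\vec z))\,\mat P-\diag(\vec b(\vec z))\,\mat Q\big),\qquad\mat P,\mat Q\in\mathbb C^{s\times s}.
\end{equation}
For generic $(\mat P,\mat Q)$, right multiplication makes $\mat Q=\mat I$, and diagonal conjugation then makes $s-1$ entries of $\mat P$ equal to $1$. Up to scale, all the polynomials \eqref{eq:family} thus lie in a projective variety of dimension at most $s^2-s+1\le R^2+R+1$.

Each member of this variety vanishes on a set of dimension at most $R-1$. So the $M$-tuples of points on which some member vanishes form a set of dimension at most
\[
 R^2+R+1+M(R-1)<MR .
\]
For generic $\mat F$, therefore, no nonzero polynomial \eqref{eq:family} vanishes at every band.

\noindent\textbf{From a solution to a realization:}
Take any solution. Let $\tilde{\vec x}_i^T$ be the rows of $\tilde{\mat F}$ and $\tilde{\vec c}_p$ the columns of $\tilde{\mat C}$. For $p$ in patch $k$,
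\begin{equation}\label{eq:data}
 \tilde{\vec c}_p^{\,T}\tilde{\vec x}_i=\tau_{ik}\,c_p(\vec z_i),\qquad \tau_{ik}=v_i^{(k)}/\tilde v_i^{(k)}\ne0 .
\end{equation}
Let $\mat G(\vec z)$ have a row $c_p(\vec z)\tilde{\vec c}_{p'}^{\,T}-c_{p'}(\vec z)\tilde{\vec c}_p^{\,T}$ for each pair of pixels in a common patch. Then $\mat G(\vec z_i)\tilde{\vec x}_i=0$. Every minor of $\mat G$ has the form \eqref{eq:family}. Hence, at some band $i$, the rank of $\mat G(\vec z_i)$ equals the rank of $\mat G$ over $\KK$.

By Cramer's rule, there is then $\vec\phi\in\KK^r$, finite at $\vec z_i$, with $\mat G\vec\phi=0$ and $\vec\phi(\vec z_i)=\tilde{\vec x}_i$. The equation $\mat G\vec\phi=0$ means that $\tilde{\vec c}_p^{\,T}\vec\phi=q_kc_p$ throughout patch $k$, for some $q_k\in\KK$. By \eqref{eq:data}, $q_k(\vec z_i)=\tau_{ik}\ne0$. All $q_kL_k$ lie in the span of the $r$ entries of $\vec\phi$, so they form a realization. Its span has dimension exactly $r$ by Lemma~\ref{lem:tight}, so the entries of $\vec\phi$ are a basis of it.

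\noindent\textbf{Agreement at every band:}
By Theorem~\ref{thm:main} there are finitely many realizations. For each, fix multipliers $q_k^*$ and a basis $\vec\phi^*$ of its span. Let $\vec c_p^*$ be the coordinate vector of $q_k^*c_p$, and form $\mat G^*$ from these vectors as above. By Lemma~\ref{lem:bir}(a), the kernel of $\mat G^*$ over $\KK$ is spanned by $\vec\phi^*$. For generic $\mat F$, at every band, the $q_k^*$ are finite and nonzero and the kernel of $\mat G^*(\vec z_i)$ is spanned by $\vec\phi^*(\vec z_i)$.

The realization found above is one of these. After a change of basis in $\RR^r$, we thus have $\tilde{\vec c}_p=\epsilon_k\vec c_p^*$ with nonzero constants $\epsilon_k$. It follows that $\tilde{\vec x}_i=d_i\vec\phi^*(\vec z_i)$ for every $i$, and \eqref{eq:data} gives $\tau_{ik}=d_i\epsilon_kq_k^*(\vec z_i)$. The solution is therefore equivalent to the one induced by $q^*$.

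For two distinct realizations, some ratio $q_kq_l^*/(q_lq_k^*)$ is nonconstant. It takes different values at generic $\vec z_1$ and $\vec z_2$, so the induced solutions are inequivalent. This proves the bijection.

\noindent\textbf{Too few bands:}
Let $\mat B$ be a generic positive $r\times r$ matrix, and take $\mat C^{(k)}=[\vec e_k\ \ \mat B^T\vec e_k]$ for $k=0,\dots,R$. Any $s<r$ of these planes span at least $s+1$ dimensions, so the patches overlap. Up to the backgrounds, the data are determined by the $Mr$ ratios of the two pixels of each patch in each band.

Keep the $R$ off-diagonal entries of the first row of $\mat B$ fixed. The remaining entries of $\mat B$ and the signatures give $r^2-R+MR$ parameters, which exceeds $Mr$ when $M\le R^2+R$. The map from parameters to ratios has constant rank near a generic point. Its fiber through that point therefore has positive dimension, and nearby points of the fiber are nonnegative solutions.

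Suppose two such points $(\mat F,\mat B)$ and $(\tilde{\mat F},\tilde{\mat B})$ give equivalent solutions. The first pixels of the patches, together with $\tilde{\vec f}_0=\vec f_0$, give $\tilde{\mat F}=\mat F\mat D$ with $\mat D$ diagonal and $D_{00}=1$. The second pixels give $\tilde{\mat B}=\mat D\mat B\mat D^{-1}$. The fixed entries force $\mat D=\mat I$. So there are infinitely many inequivalent solutions.
\end{proof}

\end{document}
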